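# The Limits of Equitable Facility Location on a Line

Claude

*Autonomous unpublished manuscript*

We study how evenly demand on a line segment can be divided among $M$ facilities when customers use the closest one. A location vector with equal loads is called an equitable facility configuration (EFC). We consider positive continuous demand densities and first ignore coverage and separation constraints. For $0<\alpha\le1$, we show that a single $\alpha$-Hölder density can fail to have an EFC for every $M$ in a set $E\subset\{3,4,\ldots\}$ if, and only if, $E$ has $O(N^{2-2\alpha})$ elements up to $N$. Thus EFCs exist for almost all $M$ when $\alpha>1/2$, while some $1/2$-Hölder density has none for any $M\ge3$. For $\alpha<1/2$, the largest relative overload that can persist for all large $M$ is $M^{-2\alpha}$, up to logarithmic factors. Over all densities, the worst-case optimal share of the busiest facility is exactly $1/\lceil 2M/3\rceil$. All the lower bounds remain valid under coverage and separation constraints.

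*Key words:* facility location; equitable loads; closest assignment; worst-case analysis

## 1. Introduction

A planner who opens identical service facilities must size all of them for the busiest one. If customers could be directed to facilities, demand could simply be split evenly. When customers go to the closest facility, the planner can influence loads only through locations, and any imbalance that remains must be paid for in idle capacity.

Baron, Berman, and Krass (2008), hereafter BBK, made this connection precise. They reduced their stochastic capacity and facility location problem (SCFLP) to the equitable location problem (ELP) of minimizing the largest load. For demand on a line, they gave an alternating-sum test for the existence of an EFC (their Proposition 5), proved existence for monotone and unimodal densities (Theorem 3), and showed that existence can fail with three facilities (Example 2). Their experiments led them to recommend opening the smallest number of facilities that admits a feasible EFC.

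Equitable location has also been studied in the plane by Baron et al. (2007) and on networks by Berman et al. (2009). Pavone et al. (2009) proved existence for constant densities on convex regions and gave another counterexample on a line. For the related but different notion of Hotelling equilibrium, Fournier (2016) showed nonexistence for nearly uniform demand and every number of firms above two. To our knowledge, earlier work does not determine how many values of $M$ can lack an EFC, or how much capacity can be lost as a result. The first question matters because the planner chooses $M$ and can step around an isolated failure.

We show that the answer depends on the smoothness of the density, with a threshold at Hölder exponent $1/2$. Above the threshold, the shape assumption of BBK can be dropped at the price of a sparse set of exceptions, whose largest possible order we find. At the threshold, every $M\ge3$ can be an exception. Below it, the excess capacity can be worth a growing number of whole facilities for all large $M$.

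Two tools come from Fourier analysis. The existence result uses the Carleson–Hunt theorem. The matching construction adapts Nazarov's (1998) proof, based on Bang's sign-selection method, of the theorem of de Leeuw, Katznelson, and Kahane (1977). The exponent $1/2$ is familiar from Bernstein's theorem on absolutely convergent Fourier series (Zygmund 1959).

We define the model in §2. Section 3 treats the existence of EFCs, and §4 bounds the excess capacity. Section 5 draws consequences for the decision rule and the unimodality conjecture of BBK, and §6 concludes. Short arguments are given in the text and the others in the technical appendix.

## 2. Linear ELP Model

Demand has a positive continuous probability density $f$ on $[0,1]$, with distribution function $F$. A location vector $0\le x_1<\cdots<x_M\le1$ has breakpoints $y_0=0$, $y_M=1$, and $y_j=(x_j+x_{j+1})/2$ for $0<j<M$. Facility $j$ serves the *cell* $[y_{j-1},y_j]$, which has length $\ell_j$ and *load* $F(y_j)-F(y_{j-1})$. The vector is an EFC if all loads equal $1/M$.

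Let $\lambda_f(M)$ be the infimum of the largest load over all location vectors, and define

$$\Gamma_f(M)=M\lambda_f(M)-1,\qquad X_f=\{M:\text{ no EFC with }M\text{ facilities exists}\}.$$

The quantity $\Gamma_f$ is the *EFC gap* that BBK use to measure excess capacity. Their model also has a coverage radius $r$ and a minimal distance $\varepsilon>0$ between facilities. We impose these only where stated. Since they remove location vectors from consideration, our nonexistence results and lower bounds hold for every $r$ and $\varepsilon$.

For $0<\alpha\le1$, let $\mathcal D^\alpha$ be the set of positive densities that are $\alpha$-Hölder continuous. (Here $\alpha$ is not the service-level parameter of BBK.) Put

$$Q=F^{-1},\qquad q=Q'=1/(f\circ Q).$$

Since $F$ and $Q$ are Lipschitz and $f=1/(q\circ F)$, we have $f\in\mathcal D^\alpha$ exactly when $q\in\mathcal D^\alpha$. We write $H$ for the Hölder constant of $q$, and $q_{\min},q_{\max}$ for its extreme values. In examples we may specify any positive continuous $q$, because normalizing it only rescales the segment.

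The cells of an EFC must be the *$M$-quantile intervals* $[Q((j-1)/M),Q(j/M)]$, whose lengths are $\int_{(j-1)/M}^{j/M}q$.

For any location vector, the numbers $g_0=x_1$, $g_M=1-x_M$, and $g_j=(x_{j+1}-x_j)/2$ are nonnegative and satisfy

$$g_{j-1}+g_j=\ell_j. \tag{1}$$

Alternating sums of (1) telescope, and each $g_j$ is at most the length of any cell adjoining $y_j$. This gives the following necessary conditions, which are implicit in the test of BBK.

**Lemma 1.** *The cell lengths of every location vector satisfy*

$$\Big|\sum_{j=a}^b(-1)^j\ell_j\Big|\le \ell_a+\ell_b\qquad(1\le a\le b\le M), \tag{2}$$

$$\ell_j\le\ell_{j-1}+\ell_{j+1}\qquad(1<j<M). \tag{3}$$

Conversely, call a block of consecutive intervals *realizable* if the equations (1) for its lengths have a strictly positive solution. Place a facility in each interval $j$ of the block at distance $g_{j-1}$ from its left end. Neighboring facilities are then symmetric about the endpoint between them. Every block of one or two intervals is realizable, so $1,2\notin X_f$.

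Two realizable blocks that meet at a point $y$ can be joined. If the facilities on the two sides of $y$ are at different distances from it, add the mirror image in $y$ of the nearer one. The new facility lies strictly between $y$ and the farther one. It therefore makes $y$ a breakpoint without changing the facilities adjacent to any other endpoint. We obtain the next lemma.

**Lemma 2.** *If a partition of $[0,1]$ into $n$ intervals consists of $b$ realizable blocks, then some location vector with between $n$ and $n+b-1$ facilities has cells that refine the partition.*

## 3. Existence of EFC Vectors

Our main result describes the sets of facility counts that a single density can rule out.

**Theorem 1.** *Let $0<\alpha\le1$ and $E\subset\{3,4,\ldots\}$. There is an $f\in\mathcal D^\alpha$ with $E\subset X_f$ if, and only if,*

$$|E\cap[1,N]|=O(N^{2-2\alpha}). \tag{4}$$

*In particular, $X_f$ is finite for Lipschitz $f$, and has asymptotic density zero for $f\in\mathcal D^\alpha$ with $\alpha>1/2$. Some $f\in\mathcal D^{1/2}$ has $X_f=\{3,4,\ldots\}$.*

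We prove necessity in §3.1 and sufficiency in §3.2.

### 3.1. Bounding the Number of Exceptions

Let $s(u)=(-1)^{\lfloor u\rfloor}$ and $\tau(u)=1-2\int_0^us$. The triangular wave $\tau$ satisfies $|\tau|\le1$ and $\tau(j)=(-1)^j$ at integers. For Lipschitz $\varphi$, write $\int_u^v\varphi\,dq=[\varphi q]_u^v-\int_u^v\varphi'q$. Define the *drift* on an interval $I\subset[0,1]$ by

$$D_M(I)=\sup_{u,v\in I}\Big|\int_u^v\tau(Mt)\,dq(t)\Big|.$$

With $q_j=q(j/M)$, the lengths of the $M$-quantile intervals satisfy

$$\int_{(j-1)/M}^{j/M}\tau(Mt)\,dq(t)=(-1)^j\,(q_{j-1}+q_j-2M\ell_j).$$

Hence, for any fixed $u\in I$, a solution of (1) is given by

$$2Mg_j=q_j-(-1)^j\int_u^{j/M}\tau(Mt)\,dq(t).$$

**Lemma 3.** *If $D_M(I)\le q_{\min}/2$, then the $M$-quantile intervals contained in $Q(I)$ form a realizable block, with $q_{\min}/(4M)\le g_j\le3q_{\max}/(4M)$.*

An EFC can therefore fail only if $q$ oscillates in step with the cells. The next result limits how often this can happen.

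**Proposition 1.** *Let $f\in\mathcal D^\alpha$ with $0<\alpha\le1$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every interval $I$ and integer $N\ge1/|I|$,*

$$\sum_{M\le N}D_M(I)^2\le C_\alpha H^2N^{2-2\alpha}|I|.$$

Take $I=[0,1]$ and count the values of $M$ whose drift exceeds $q_{\min}/2$. Lemma 3 then gives existence, and also controls coverage and separation.

**Corollary 1.** *Let $f\in\mathcal D^\alpha$. For all but at most $4C_\alpha(H/q_{\min})^2N^{2-2\alpha}$ values $M\le N$, there is an EFC that is feasible whenever*

$$r\ge\frac{3}{4M\min f}\qquad\text{and}\qquad\varepsilon\le\frac1{2M\max f}.$$

This proves the necessity of (4).

### 3.2. Densities with Many Exceptions

The alternating sum of the lengths of all $M$-quantile intervals is $\int_0^1q(t)s(Mt)\,dt$, up to sign. To violate (2), we make this integral large for all large $M\in E$ at once.

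**Proposition 2.** *Let $0<\alpha<1$, let $E$ satisfy (4), and let $B,\delta>0$. There is an $M_0$ with the following property. For every real sequence $(b_M)$, some $\alpha$-Hölder function $G$ on $[0,1]$ satisfies $\|G\|_\infty\le\delta$ and*

$$\Big|\,b_M+M\int_0^1G(t)s(Mt)\,dt\,\Big|\ge B\qquad\text{for all }M\in E,\ M\ge M_0.$$

Because $M_0$ does not depend on $(b_M)$, we can treat the small values of $M$ first.

**Example 1 (A Density That Rules Out $E$).** Let $\alpha<1$, and take $M_0$ from Proposition 2 with $B=4$ and $\delta=1/2$. Choose an open interval $J\subset(1/3,2/3)$ that contains no fraction with denominator below $M_0$. Let $\phi\ge0$ be a smooth function supported in $J$ with integral one. Apply the proposition with $b_M=M\int_0^1(1+\phi(t))s(Mt)\,dt$, and set

$$q=1+\phi+G.$$

Then $q$ is $\alpha$-Hölder, $q\ge1/2$ everywhere, and $q\le3/2$ outside $J$.

If $M\in E$ and $M\ge M_0$, the alternating sum of all the lengths has absolute value at least $4/M$, whereas $\ell_1+\ell_M\le3/M$. This violates (2).

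If $3\le M<M_0$, then $J\subset[(j-1)/M,j/M]$ for some $1<j<M$. Thus $\ell_j>1\ge3/M\ge\ell_{j-1}+\ell_{j+1}$, which violates (3).

Hence $E\subset X_f$. When $\alpha=1$, condition (4) says that $E$ is finite, and we take $M_0$ larger than every element of $E$ and $G=0$. This completes the proof of Theorem 1.

Two variants are useful. Taking $G=0$ gives, for any $M_0$, a $C^\infty$ density with no EFC for $3\le M<M_0$. Taking $\phi=0$, $\alpha=1/2$, and $\delta$ small gives densities arbitrarily close to uniform in the supremum norm that have EFCs for only finitely many $M$.

## 4. The EFC Gap

### 4.1. Gaps That Persist for All Large $M$

Below the threshold, we can quantify the imbalance that remains for every large number of facilities.

**Theorem 2.** *Let $0<\alpha<1/2$.*

1. *There are $f\in\mathcal D^\alpha$ and $c>0$ such that $\Gamma_f(M)\ge cM^{-2\alpha}/(\log M)^2$ for all large $M$.*
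2. *For every $f\in\mathcal D^\alpha$ there is a $C$ such that, for all large $N$, some $M\in[N,3N]$ has $\Gamma_f(M)\le CM^{-2\alpha}\log M$.*

The product $M\Gamma_f(M)$ measures the excess capacity in units of the average facility load. In Part 1 it grows at least as fast as $M^{1-2\alpha}/(\log M)^2$. Part 2 shows that the exponent cannot be improved.

### 4.2. The Worst Case for a Given $M$

When the density may depend on $M$, the answer is exact.

**Theorem 3.** *For every $M\ge1$,*

$$\sup_f\lambda_f(M)=\frac1{\lceil2M/3\rceil},$$

*where $f$ ranges over the positive continuous densities. The supremum over positive $C^\infty$ densities is the same.*

Thus closest assignment alone never forces a gap above $50\%$, and this value is approached whenever $3$ divides $M$. Larger optimal gaps can arise only from coverage or separation constraints. The upper bound places facilities in pairs, a device familiar from Hotelling models (Eaton and Lipsey 1975), and joins the pairs by Lemma 2.

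## 5. Implications for the SCFLP

Consider single exponential servers, total demand rate $\Lambda$, and the capacity rule and cost function in Equations (20) and (27) of BBK. If $\lambda$ is the optimal largest load under the constraints $r$ and $\varepsilon$, the cost with $M$ facilities is

$$Z(M)=c_1M^\theta+c_2M^\beta(\Lambda\lambda+\gamma),$$

where $c_1,c_2,\gamma>0$ and $0<\theta,\beta<1$.

*The decision rule.* Fix $r<1/4$, so that at least three facilities are needed, and let $\varepsilon\le1/\lceil1/(2r)\rceil$. An evenly spaced vector of $\lceil1/(2r)\rceil$ facilities is feasible, so the optimal cost is bounded independently of $f$. For the density in Theorem 1 with $X_f=\{3,4,\ldots\}$, however, there is no feasible EFC. For the smooth variant of Example 1, any feasible EFC costs at least $c_1M_0^\theta$, and $M_0$ is arbitrary.

**Corollary 2.** *For these $r$ and $\varepsilon$, the rule of choosing the smallest $M$ with a feasible EFC returns no solution on some feasible instance with $f\in\mathcal D^{1/2}$. For every $K$, there is a positive $C^\infty$ density on which the rule either returns no solution or costs more than $K$ times the optimum.*

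*Unimodality.* The second half of the conjecture in §3.5.1 of BBK states that $Z$ is unimodal when demand has no atoms. Choose $\delta>0$ with $(1-\delta)3^\beta>2^\beta$. For $M=3$, the proof of Theorem 3 gives a smooth density with $\lambda_f(3)\ge(1-\delta)/2$, which can be taken symmetric about $1/2$.

This density has an EFC for $M=2$. It also has one for $M=4$, because symmetry allows us to solve (1) with $g_1=g_3$ small. Take $r=1$, and take $\varepsilon$ small enough that both are feasible. As $\Lambda\to\infty$, the ratio $Z(M)/(c_2\Lambda)$ tends to $2^{\beta-1}$ for $M=2$, to at least $(1-\delta)3^\beta/2$ for $M=3$, and to $4^{\beta-1}$ for $M=4$.

**Corollary 3.** *For all cost parameters above, some instance with a positive $C^\infty$ density has $Z(3)>\max\{Z(2),Z(4)\}$. Hence $Z$ need not be unimodal.*

## 6. Summary

For positive densities with Hölder exponent above $1/2$, the emphasis on EFCs is justified without any shape assumption: they exist for almost all $M$, with coverage and separation of order $1/M$. The bound on the number of exceptions has the best possible order, and the conclusion fails at exponent $1/2$. In the absence of other constraints, closest assignment can require up to $50\%$ excess capacity, and no more.

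Several questions remain. Theorem 1 characterizes the subsets of the sets $X_f$, but not which sets equal some $X_f$. The two bounds in Theorem 2 differ by a factor of $(\log M)^3$. We also do not know the analogue of Theorem 3 when closest and directed assignment are compared under a binding coverage constraint.

## Technical Appendix

Norms and inner products are taken on $[0,1]$. The constants $c,C>0$ may change from line to line.

### Proof of Proposition 1

We use the Carleson–Hunt theorem for Fourier integrals (Carleson 1966, Hunt 1968; see Grafakos 2014, Chapter 6). It states that there is an absolute constant $C$ such that, for all $h\in L^2(\mathbb R)$,

$$\int_{\mathbb R}\sup_{x>0}\Big|\int_{-x}^xh(t)e^{i\xi t}dt\Big|^2d\xi\le C\int_{\mathbb R}|h|^2.$$

For $h$ supported in $[0,1]$, let $S(\xi)=\sup_{0\le x\le1}|\int_0^xh(t)e^{i\xi t}dt|$. Integration by parts gives $S(\pi n)\le(1+|\xi-\pi n|)S(\xi)$. Squaring and integrating over the disjoint intervals $|\xi-\pi n|\le1$ yields

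$$\sum_{n\ge1}\ \sup_{u,v\in[0,1]}\Big|\int_u^vh(t)e^{i\pi nt}dt\Big|^2\le C\|h\|_2^2. \tag{5}$$

Let $d_n=\sup_{u,v\in I}|\int_u^v\cos(\pi nt)\,dq(t)|$, and let $K\ge1/|I|$. Interpolate $q$ linearly on $\lceil K|I|\rceil$ equal pieces of $I$, and call the interpolant $p$. The pieces have length between $1/(2K)$ and $1/K$. Hence, on $I$,

$$|p'|\le2HK^{1-\alpha},\qquad|q-p|\le HK^{-\alpha}.$$

For $u,v\in I$ we have

$$\int_u^v\cos(\pi nt)\,dq=\int_u^vp'\cos(\pi nt)\,dt+\big[(q-p)\cos(\pi nt)\big]_u^v+\pi n\int_u^v(q-p)\sin(\pi nt)\,dt.$$

Apply (5) to the real functions $p'\mathbf 1_I$ and $(q-p)\mathbf 1_I$, and bound the middle term by $2HK^{-\alpha}$. Since $K|I|\ge1$,

$$\sum_{n\le K}d_n^2\le CH^2\big(K^{2-2\alpha}|I|+K^{1-2\alpha}\big)\le CH^2K^{2-2\alpha}|I|. \tag{6}$$

The series $\tau(u)=\frac8{\pi^2}\sum_{l\text{ odd}}l^{-2}\cos(\pi lu)$ converges uniformly, and its differentiated series converges in $L^2$ on bounded intervals. It can therefore be integrated termwise against $dq$, giving $D_M(I)\le\sum_{l\ge1}l^{-2}d_{lM}$. By Minkowski's inequality and (6) with $K=lN$,

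$$\Big(\sum_{M\le N}D_M(I)^2\Big)^{1/2}\le CHN^{1-\alpha}|I|^{1/2}\sum_{l\ge1}l^{-1-\alpha}.$$

The last sum is finite. $\square$

### Proof of Proposition 2

Following Nazarov (1998), we maximize a convex functional over signs and take its gradient. Here the functional combines all dyadic scales, so that the gradient is Hölder continuous.

*Step 1. Frequency localization.* Let $T_k$ be the self-adjoint operator on $L^2[0,1]$ that multiplies $\sin(\pi nt)$ by

$$m_k(n)=\max\{0,\ 1-|n-3\cdot2^k|/2^{k+1}\}.$$

This multiplier vanishes for $n\ge5\cdot2^k$ and is at least $1/2$ on $[2^{k+1},2^{k+2}]$. On odd $2$-periodic extensions, $T_k$ is convolution with the product of a Fejér kernel and $2\cos(3\cdot2^k\pi t)$. Together with Bernstein's inequality for trigonometric polynomials, this gives

$$\|T_kh\|_\infty\le2\|h\|_\infty,\qquad\|(T_kh)'\|_\infty\le10\pi\,2^k\|h\|_\infty.$$

Consequently, whenever $\|h_k\|_\infty\le\pi/2$, the function $G=\sum_{k\ge k_0}2^{-k\alpha}T_kh_k$ satisfies

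$$\|G\|_\infty\le C2^{-k_0\alpha},\qquad|G(t)-G(t')|\le C\sum_{k\ge0}2^{-k\alpha}\min\{1,2^k|t-t'|\}\le C|t-t'|^\alpha. \tag{7}$$

The constants depend only on $\alpha\in(0,1)$.

*Step 2. A bound for all signs.* Fix $k_0\ge1$, put $M_0=2^{k_0+1}$, and let $E'$ be a finite subset of $E\cap[M_0,\infty)$. Define

$$\psi_M(t)=Ms(Mt)=\frac{4M}\pi\sum_{l\text{ odd}}\frac{\sin(\pi lMt)}l.$$

For $\zeta\in\{-1,1\}^{E'}$, let

$$u_k=2^{-k(2-\alpha)}\,T_k\sum_{M\in E'}\zeta_M\psi_M.$$

For fixed $l$, the functions $\sin(\pi lMt)$ are orthogonal, and $T_k$ annihilates them unless $M<5\cdot2^k/l$. Hence (4) gives

$$\|u_k\|_2\le2^{-k(2-\alpha)}\,\frac4\pi\sum_{l\ge1}\frac{5\cdot2^k}{l^2}\,\big|E\cap[1,5\cdot2^k]\big|^{1/2}\le U, \tag{8}$$

where $U$ depends only on $E$ and $\alpha$.

*Step 3. Choice of signs.* Let $\Phi(x)=\int_0^x\arctan y\,dy$. Choose $\zeta$ to maximize

$$\sum_{k\ge k_0}2^{k(2-2\alpha)}\int_0^1\Phi(u_k)+\sum_{M\in E'}\zeta_Mb_M.$$

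The series converges: since $0\le\Phi(x)\le x^2/2$ and $E'$ is finite, its terms are $O(4^{-k})$. Set

$$G=\sum_{k\ge k_0}2^{-k\alpha}T_k(\arctan u_k),$$

which satisfies (7).

Fix $M\in E'$. Reversing $\zeta_M$ replaces $u_k$ by $\tilde u_k=u_k-2\zeta_Mv_k$, where $v_k=2^{-k(2-\alpha)}T_k\psi_M$. Between $u_k$ and $\tilde u_k$ we have $\Phi''\ge1/(1+u_k^2+\tilde u_k^2)$. Maximality, Taylor's formula, and the self-adjointness of $T_k$ give

$$0\ge-2\zeta_M\big(\langle G,\psi_M\rangle+b_M\big)+2\sum_{k\ge k_0}2^{k(2-2\alpha)}\int_0^1\frac{v_k^2}{1+u_k^2+\tilde u_k^2}.$$

Keep only the term with $2^{k+1}\le M<2^{k+2}$. The bound (8) applies to both $u_k$ and $\tilde u_k$, so the Cauchy–Schwarz inequality yields

$$|\langle G,\psi_M\rangle+b_M|\ge\frac{2^{k(2-2\alpha)}\|v_k\|_1^2}{1+2U^2}=\frac{4^{-k}\|T_k\psi_M\|_1^2}{1+2U^2}.$$

Since $3M>5\cdot2^k$, we have $T_k\psi_M=(4M/\pi)m_k(M)\sin(\pi Mt)$. Its $L^1$ norm is at least $4M/\pi^2\ge0.8\cdot2^k$. Therefore

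$$|\langle G,\psi_M\rangle+b_M|\ge c_0:=\frac1{2+4U^2}\qquad(M\in E').$$

*Step 4. Limit and scaling.* Let $E'$ increase to $E\cap[M_0,\infty)$. By (7) and the Arzelà–Ascoli theorem, a subsequence of the functions $G$ converges uniformly. The limit satisfies (7), and it satisfies the last inequality for all $M\in E$ with $M\ge M_0$.

Apply this to the sequence $(c_0b_M/B)$ and multiply the resulting function by $B/c_0$. Its supremum norm is at most $C(B/c_0)2^{-k_0\alpha}$. This is at most $\delta$ for a choice of $k_0$ that does not depend on $(b_M)$. $\square$

### Proof of Theorem 2

**Part 1.** *Step 1. Construction.* For each large $k$, put

$$N=2^k,\qquad L=\lceil N^\alpha\rceil\ge200,\qquad a=100/L\le1/2.$$

Consider the frequencies $\nu_i=N(1+1/L)^i$ for $1\le i\le L+1$. They all lie in $[N,4N]$. A *packet* of frequency $\nu$ is an interval $[u,u+4L/\nu]$ on which

$$q(t)=1+a\sin(\pi\nu(t-u)).$$

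Inside $[1/(k+1),1/k]$, place

$$R_k=\Big\lfloor\frac N{4L(L+1)k(k+1)}\Big\rfloor$$

packets of each frequency $\nu_i$, with disjoint interiors. They fit because each has length at most $4L/N$. Since $\alpha<1/2$, we have $R_k\ge cN^{1-2\alpha}/k^2$ for large $k$. Set $q=1$ outside all packets.

Each packet consists of whole periods, so $\int_0^1q=1$. The Hölder constant of $q$ on a packet is at most $Ca\nu^\alpha$, which is bounded independently of $k$. As $q=1$ at the ends of every packet, $q\in\mathcal D^\alpha$.

*Step 2. Selecting a frequency.* Take any location vector with $M$ facilities, where $M$ is large, and let $\lambda$ be its largest load. If $\lambda>2/M$, then $M\lambda-1>1$ and the required bound holds. Otherwise choose $N=2^k$ with $N<1/\lambda\le2N$, so that $M/4\le N<M$.

We have $\nu_1\lambda<1+1/L$. Since $(1+1/L)^L\ge2$, we also have $\nu_{L+1}\lambda\ge1+1/L$. The first frequency $\nu$ with $\nu\lambda\ge1+1/L$ therefore satisfies

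$$d:=\nu\lambda-1\in[1/L,\,3/L].$$

Put $t_j=F(y_j)$, and call $\sigma_j=\lambda-(t_j-t_{j-1})\ge0$ the *slack* of $[t_{j-1},t_j]$. The total slack is $M\lambda-1$.

*Step 3. Each packet of frequency $\nu$ forces slack.* We claim that the intervals $[t_{j-1},t_j]$ contained in such a packet have total slack greater than $1/(12\nu)$. Suppose not. The packet contains at least $4L/(\nu\lambda)-2\ge2L$ consecutive such intervals. Relabel the endpoints of the first $2L$ as $t_0,\ldots,t_{2L}$, and put $z_j=\nu(t_j-u)-j$. Then

$$|z_j-z_0-jd|=\nu\sum_{i=1}^j\sigma_i\le\frac1{12}.$$

The interval $[z_0,z_0+2Ld]$ has length at least $2$, so it contains $[m-\frac14,m+\frac14]$ for some integer $m$. At least $L/6-1$ consecutive points $z_0+jd$ lie in this smaller interval. For those indices, $|z_j-m|\le1/3$, and so

$$w_j:=(-1)^m\cos(\pi z_j)\ge1/2.$$

At least $L/6-2\ge L/7$ consecutive cells have both endpoint indices among these. Integrating $q$ shows that their lengths are

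$$\ell_j=\lambda-\sigma_j-(-1)^{j+m}\frac a{\pi\nu}(w_{j-1}+w_j).$$

Their alternating sum thus has absolute value at least

$$\frac L7\cdot\frac a{\pi\nu}-\lambda-\frac1{12\nu}.$$

By (2) and $q\le3/2$, it is also at most $3\lambda$. Hence $100/(7\pi)\le4\nu\lambda+1/12<4.2$. Since $100/(7\pi)>4.5$, this is a contradiction, and the claim follows.

Summing over the $R_k$ packets of frequency $\nu$ gives

$$M\lambda-1\ge\frac{R_k}{48N}\ge\frac{cM^{-2\alpha}}{(\log M)^2}.$$

**Part 2.** Let $m=\lfloor\log_2N\rfloor$. Consider the dyadic subintervals $I$ of $[0,1]$ of length at least $2^{-m}$. For an integer $n\in[N,2N)$, call $I$ *bad for $n$* if $D_n(I)>q_{\min}/2$.

By Proposition 1, $I$ is bad for at most $CN^{2-2\alpha}|I|$ values of $n$. The lengths of all these intervals sum to $m+1$. Hence some $n\in[N,2N)$ has only $b\le CN^{1-2\alpha}\log N$ bad intervals.

For large $N$, no interval of length $2^{-m}$ is bad. Indeed, subtracting the constant $q(u)$ from $q$ in the definition of the drift gives

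$$D_n(I)\le(1+2n|I|)H|I|^\alpha\le9H(2/N)^\alpha.$$

Starting from $[0,1]$, bisect bad intervals until none remains. This produces a partition into at most $b+1$ intervals $I$ that are not bad. By Lemma 3, the $n$-quantile intervals inside each $Q(I)$ form a realizable block. At most $b$ quantile intervals are left over, and we make each a block by itself.

There are at most $2b+1$ blocks. Lemma 2 gives a location vector with $M\in[n,n+2b]$ facilities and all loads at most $1/n$. For large $N$ we have $M\le3N$, and

$$\Gamma_f(M)\le\frac{2b}n\le CM^{-2\alpha}\log M.\qquad\square$$

### Proof of Theorem 3

The case $M=1$ is trivial. Let $M\ge2$ and $n=\lceil2M/3\rceil\ge2$, so that $M\le3n/2\le M+1$.

*Upper bound.* Group the $n$-quantile intervals into $\lceil n/2\rceil$ blocks of one or two intervals. Lemma 2 gives a location vector with all loads at most $1/n$ and at most $\lceil3n/2\rceil-1\le M$ facilities.

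Adding a facility at distance $\eta$ from an existing one raises the largest load by at most $\eta\max f$. Thus $\lambda_f$ is nonincreasing, and $\lambda_f(M)\le1/n$.

*Lower bound.* Put $p=\lfloor n/2\rfloor+1$. Write $n=k_1+\cdots+k_p$, where $k_1=1$, $k_p\in\{1,2\}$, and all other $k_i$ equal $2$. Choose intervals $J_1,\ldots,J_p$ of a small length $w$, at mutual distances greater than $2w$, with $J_1=[0,w]$ and $J_p=[1-w,1]$. Given $\delta\in(0,1)$, choose a positive $C^\infty$ density that gives each $J_i$ mass at least $(1-\delta)k_i/n$.

Suppose that all loads of a location vector are less than $(1-\delta)/n$. Then $J_i$ cannot be covered by $k_i$ cells, so its interior contains at least $k_i$ breakpoints.

If $k_i=2$, a facility lies between two consecutive breakpoints in $J_i$. Its mirror images in these breakpoints are also facilities. If $k_i=1$, then $J_i$ touches an end of the segment, and the facility adjacent to a breakpoint on the side of that end lies in $J_i$. Its mirror image in the breakpoint is also a facility.

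In both cases, at least $k_i+1$ facilities lie within distance $w$ of $J_i$. These neighborhoods are disjoint, so the vector has at least $n+p=\lfloor3n/2\rfloor+1>M$ facilities. Hence $\lambda_f(M)\ge(1-\delta)/n$, and $\delta$ is arbitrary. $\square$
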